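\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\Ga}{\boldsymbol{G}_{\mathrm{abs}}}
\newcommand{\Gt}{\widetilde{\boldsymbol{G}}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bO}{\boldsymbol{O}}
\newcommand{\bI}{\boldsymbol{I}_d}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{Uncovering Causality from Integrated Cumulants\\ without the Poisson Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
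We show that long-run event counts reveal the causal structure of a network well beyond the Hawkes model. Each node integrates a linear, possibly inhibitory, input and fires when the integral has risen by a random threshold. Hawkes processes are the case of nonnegative kernels and exponential thresholds. We assume that the network is stable and fully observed, that its baselines and mean rates are positive, and that the thresholds form independent i.i.d.\ sequences, nonconstant and with an exponential moment. The kernels and the threshold laws are unknown, and cycles are allowed.

We prove that the integrated cumulants determine the signed integrated kernels entering each node, up to a positive factor due to self-interaction, unless the threshold of that node is a shifted and scaled negative binomial variable. Every such law is a true exception. Among networks whose thresholds can be arbitrarily small, the integrated kernels, the baselines and the threshold laws are all determined exactly. For every network and almost every value of the third cumulants of its thresholds, cumulants up to order three determine the normalized interactions. A matching estimator is consistent from one trajectory, given a sufficient order, a lower bound on the standardized baselines and suitable tuning.
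\end{abstract}

\section{Introduction}

Trades on a market, posts on a social network and spikes of neurons come as streams of timestamped events, from which one would like to learn which source acts on which. Let $N_t=(N^1_t,\dots,N^d_t)$ count the events of $d\ge2$ nodes up to time $t$. In the model of \citet{hawkes}, node $i$ has intensity
\begin{equation}\label{eq:input}
\lambda^i_t=\mu^i+\sum_{j=1}^d\int_{[0,t)}\phi^{ij}(t-s)\,dN^j_s ,
\end{equation}
and the direct influences are summarized by the matrix $\bG$ of the integrals $g^{ij}=\int_0^\infty\phi^{ij}$.

\citet{achab} proposed to estimate $\bG$ without estimating the kernels. Their method, NPHC, matches integrated cumulants up to order three. These describe the counts over long windows and depend on the kernels only through $\bG$. Their consistency theorem takes as a hypothesis that the matched cumulants determine $\bG$.

NPHC leaves the kernel shapes free, but it fixes the noise completely. In a Hawkes process, the integral of $\lambda^i$ between two events of node $i$ is exponentially distributed. This can fail badly on data, and the failure biases Hawkes estimates, see \citet{lee}. Moreover, the kernels must be nonnegative, which excludes inhibition. Since NPHC reads the direction of an edge from a third cumulant, one may fear that this direction reflects the assumed noise more than the data.

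We show that the direction can be recovered without knowing the noise. We keep \eqref{eq:input}, allow kernels of any sign, and let node $i$ fire whenever the integral of $\lambda^i$ has risen by a fresh random threshold of unknown law. Under the stability, positivity and moment assumptions of Section~\ref{sec:model}, we prove the following.
\begin{itemize}
\item The integrated cumulants still depend on the kernels only through $\bG$ (Theorem~\ref{thm:cgf}).
\item They determine all the ratios $g^{ij}/(1-g^{ii})$, $j\ne i$, unless the threshold of node $i$ is a shifted and scaled negative binomial variable. This list of exceptions is exact. If zero belongs to the support of the threshold laws, they determine $\bG$, $\mu$ and these laws (Theorem~\ref{thm:id}).
\item Order three determines the ratios for every network and almost every value of the third cumulants of the thresholds. Order $4d$ does so for all networks with exponential, gamma or inverse Gaussian thresholds (Theorem~\ref{thm:order}).
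\end{itemize}
The reason is that the noise of a node accumulates with \emph{its own number of events}, and not with time. This ties each source of noise to one observed coordinate.

The model has several precedents. With a nonnegative input, a node is a time-changed renewal process, as in \citet{lindqvist}, \citet{pillow} and the univariate model of \citet{lee}. With a signed input it is a non-leaky integrate-and-fire neuron. \citet{moreno} computed long-run covariances for related networks. The formula of Theorem~\ref{thm:cgf} is known for renewal processes \citep{glynn} and for Hawkes processes \citep{bordenave,jovanovic}, and it has an analogue for spectrally positive L\'evy fields \citep{chaumont}. NPHC has been extended to noisy timestamps by \citet{trouleau}, and to a common random baseline by \citet{jung}, who prove generic local identifiability for $d=2,3$. Both works keep Poisson offspring and nonnegative kernels.

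The closest identifiability results concern structural equations. The theorem of \citet{darmois} and \citet{skitovich} identifies linear acyclic models with non-Gaussian noise \citep{shimizu}, and cyclic ones up to an equivalence class \citep{lacerda}. For counts, \citet{park} and \citet{gao} identify acyclic graphs when the conditional variance function or the thinning mechanism is prescribed. Theorem~\ref{thm:id} is a Darmois--Skitovich theorem for networks of events, with the negative binomial law in the role of the Gaussian. We know of no earlier result that identifies a signed, cyclic network from long-run counts when both the kernels and the firing noise are unknown.

Section~\ref{sec:method} presents the model, the results and an estimator. Section~\ref{sec:examples} gives examples, Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusion} concludes.

\section{Distribution-free cumulant matching}\label{sec:method}

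\subsection{Threshold networks and causality}\label{sec:model}

Each node $i$ carries a sequence $\xi^i_0,\xi^i_1,\dots$ of independent copies of a \emph{threshold} $\xi^i$, and the $d$ sequences are independent. Starting from $N_0=0$, set
\[
U^i_t=\int_0^t\lambda^i_s\,ds=\mu^it+\sum_j\int_0^t\phi^{ij}(u)N^j_{t-u}\,du .
\]
The $n$-th event of node $i$ occurs when $U^i$ first reaches $\xi^i_0+\dots+\xi^i_{n-1}$. We call this system a \emph{network} when the following assumptions hold.
\begin{enumerate}
\item[(A1)] The baselines $\mu^i$ are positive. The kernels are integrable, of any sign, and the matrix $\Ga=[\int|\phi^{ij}|]$ has spectral radius less than one.
\item[(A2)] The vector $\Lambda=\bR\mu$, where $\bR=(\bI-\bG)^{-1}$, has positive entries.
\item[(A3)] Each $\xi^i$ is positive and nonconstant, has mean one, and satisfies $\E e^{a\xi^i}<\infty$ for some $a>0$.
\end{enumerate}
The unit mean is a normalization, and (A2) follows from (A1) when the kernels are nonnegative. We write $\kappa^i_r$ for the cumulant of order $r$ of $\xi^i$.

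Node $j$ enters the firing rule of node $i$ only through $\phi^{ij}$. If this kernel has a constant sign, the sign of $g^{ij}$ tells whether $j$ excites $i$, inhibits it, or has no direct effect on it. We shall use
\[
\widetilde g^{ij}=\frac{g^{ij}}{1-g^{ii}},\qquad p^{ij}=\frac{g^{ij}}{\mu^i}\qquad(j\ne i),\qquad\qquad \eta^i=\frac{\xi^i-g^{ii}}{\mu^i}.
\]
The matrices $\Gt=[\widetilde g^{ij}]$ and $\bP=[p^{ij}]$ have zero diagonal. Off the diagonal they have the same zeros and signs as $\bG$. Since $(\bI-\bG)\Lambda=\mu$,
\begin{equation}\label{eq:mean}
m_i:=\E\eta^i=\frac{1-g^{ii}}{\mu^i}=\frac{1+(\bP\Lambda)_i}{\Lambda^i}>0,\qquad \widetilde g^{ij}=\frac{p^{ij}}{m_i}.
\end{equation}
Thus $\Lambda$ and row $i$ of $\bP$ determine row $i$ of $\Gt$.

\subsection{Integrated cumulants of a network}

Let $k_i(v)=\log\E e^{v\eta^i}$. Define a function $\psi$ near $0\in\R^d$ by
\begin{equation}\label{eq:psi}
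\psi(\theta)=-\sum_i v_i,\qquad\text{where}\qquad \theta_j=\sum_i p^{ij}v_i-k_j(v_j).
\end{equation}
The Jacobian of $v\mapsto\theta$ at $0$ is $-(\bI-\bG)^\top\mathrm{diag}(\mu)^{-1}$, which is invertible. Hence $\psi$ is well defined and analytic. Set
\[
\beta(H)=1+\sum_{i,j}\int_0^\infty\min(u,H)\,|\phi^{ij}(u)|\,du .
\]
By dominated convergence, $\beta(H)/H\to0$ as $H\to\infty$.

\begin{theorem}[Long-run counts]\label{thm:cgf}
A network does not explode. Uniformly in $t\ge0$, $H>0$ and $\theta$ in a neighborhood of $0$,
\[
\log\E e^{\theta\cdot(N_{t+H}-N_t)}=H\psi(\theta)+O(\beta(H)).
\]
\end{theorem}

We define the \emph{integrated cumulants} as the derivatives of $\psi$ at $0$. For Hawkes processes this agrees with the usual definition, see Section~\ref{sec:examples}. The first one is $\Lambda$, and the next two are
\begin{align}
C^{ij}&=\sum_l\kappa_2^l\Lambda^lR^{il}R^{jl},\label{eq:C}\\
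K^{ijk}&=\sum_l\Big(\kappa_2^l\big(R^{il}R^{jl}C^{kl}+R^{il}C^{jl}R^{kl}+C^{il}R^{jl}R^{kl}\big)-\kappa_3^l\Lambda^lR^{il}R^{jl}R^{kl}\Big).\label{eq:K}
\end{align}
The equations of NPHC are the case $\kappa_2^l=1$, $\kappa_3^l=2$. Here these numbers are unknown, and each further order brings $d$ new unknowns.

The structure is clearer after a Legendre transform. Let $\cI$ be the Legendre transform of $\psi$ near $\Lambda$, and $f_i$ that of $k_i$ near $m_i$. Then
\begin{equation}\label{eq:I}
\cI(x)=\sum_i x_i\,f_i\Big(\frac{1+(\bP x)_i}{x_i}\Big).
\end{equation}
The cumulants up to order $n\ge2$ determine the Taylor polynomial of degree $n$ of $\cI$ at $\Lambda$, continuously. Equations \eqref{eq:C}--\eqref{eq:I} are proved in Section~\ref{sec:formulas}.

\subsection{What the integrated cumulants determine}

For $s,q>0$, let $\mathrm{NB}(s,q)$ denote a negative binomial variable, with moment generating function $(1+q-qe^v)^{-s}$. A threshold is \emph{exceptional} if it is distributed as $b\,(h+\mathrm{NB}(s,q))$ for some $b,h,s,q>0$. In particular, a threshold with a density is never exceptional.

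\begin{theorem}[Identifiability]\label{thm:id}
Consider two networks on $d$ nodes with the same integrated cumulants. Mark the second one by a star.
\begin{enumerate}
\item[(i)] If $\xi^i$ is not exceptional, then $\widetilde g^{ij}=\widetilde g^{*ij}$ for all $j$.
\item[(ii)] If no $\xi^i$ is exceptional, then $\Gt=\Gt^*$, and $\eta^i$ and $\eta^{*i}$ have the same law for every $i$.
\item[(iii)] If zero belongs to the support of every threshold law of both networks, then $\bG=\bG^*$, $\mu=\mu^*$, and the threshold laws agree.
\end{enumerate}
Conversely, for every exceptional law of mean one, there are two networks on two nodes with the same integrated cumulants such that $\xi^2$ has this law, $g^{21}=0$ and $g^{*21}<0$.
\end{theorem}

Part (i) puts no condition on the other nodes or on the second network beyond (A1)--(A3). The factor $1-g^{ii}$ cannot be removed in general. Indeed, for $0<c<1$, replacing $(\mu^i,g^{ij},g^{ii},\xi^i)$ by $(c\mu^i,\,cg^{ij},\,1-c+cg^{ii},\,1-c+c\xi^i)$ changes neither $\bP$ nor $\eta^i$. The support condition in (iii) removes this freedom.

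\subsection{How many cumulants are needed}

A \emph{frame} is a matrix $\bW=\bO\bC^{-1/2}$, with $\bO$ orthogonal, such that $\bW\Lambda$ has positive entries. We view its rows as linear forms $w_i$. A frame \emph{fits to order $n$} if there are real numbers $c_{ir}$, with $c_{i2}=1/2$, such that
\begin{equation}\label{eq:fit}
\cI(\Lambda+z)=\sum_{i=1}^d\sum_{r=2}^nc_{ir}\frac{w_i(z)^r}{(1+z_i/\Lambda^i)^{r-1}}+O(|z|^{n+1}).
\end{equation}
The \emph{true frame}
\[
\bW_0=\mathrm{diag}(\kappa_2^i\Lambda^i)^{-1/2}(\bI-\bG)
\]
fits to every order, and $\widetilde g^{ij}=-W_0^{ij}/W_0^{ii}$ for $j\neq i$. We say that order $n$ is \emph{sufficient} if no other frame fits to order $n$. In that case, every network with the same cumulants up to order $n$ has the same matrix $\Gt$, whatever its threshold laws. Order two is never sufficient, since every frame fits to that order.

\begin{theorem}[Sufficient orders]\label{thm:order}
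\leavevmode
\begin{enumerate}
\item[(i)] Fix $\mu$, $\bG$ and the variances $\kappa_2^i$. Order three is sufficient for all $(\kappa_3^1,\dots,\kappa_3^d)$ outside a Lebesgue null set.
\item[(ii)] Order $4d$ is sufficient if $2\kappa_2^i\kappa_4^i\ge3(\kappa_3^i)^2$ for every $i$.
\item[(iii)] Some finite order is sufficient if no threshold is an affine image of a binomial or negative binomial variable.
\end{enumerate}
\end{theorem}

In (i), only the noise is generic. The matrix $\bG$ may be sparse, symmetric or of low rank.

\subsection{The algorithm}

Choose an order $n\ge3$, a window $H$, a step $\delta$ and a margin $\varepsilon_0>0$. Given a trajectory on $[0,T]$, let $K_T=\lfloor T/H\rfloor$ and
\[
\widehat\psi(\theta)=\frac1H\log\Big(\frac1{K_T}\sum_{k=0}^{K_T-1}e^{\theta\cdot(N_{(k+1)H}-N_{kH})}\Big).
\]
\begin{enumerate}
\item Estimate the cumulants up to order $n$ by forward difference quotients of $\widehat\psi$ at $0$, with step $\delta$.
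\item Deduce $\widehat\Lambda$, $\widehat\bC$ and an estimate of the Taylor polynomial of degree $n$ of $\cI$.
\item Insert these estimates in \eqref{eq:fit}, with $\bW=\bO\widehat\bC^{-1/2}$. Take as loss the sum of the squared Taylor coefficients, up to degree $n$, of the difference of the two sides. Minimize it over the $c_{ir}$, $r\ge3$, and over the orthogonal matrices $\bO$ such that $(\bW\widehat\Lambda)_i\ge\varepsilon_0$ for all $i$.
\item Return $-W^{ij}/W^{ii}$ as the estimate of $\widetilde g^{ij}$, for $j\ne i$.
\end{enumerate}
The output is arbitrary when a step is undefined. For fixed $\bO$, Step 3 is a linear least squares problem, which absorbs the unknown threshold laws. The remaining problem in $\bO$ is not convex, and we take a global minimizer.

\subsection{Theoretical guarantee: consistency}

\begin{theorem}[Consistency]\label{thm:cons}
Consider a network observed on $[0,T]$, and assume that
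\begin{enumerate}
\item order $n$ is sufficient;
\item $\varepsilon_0<\mu^i/\sqrt{\kappa_2^i\Lambda^i}$ for every $i$;
\item $H_T\to\infty$, $H_T=O(\log T)$, $\delta_T\to0$ and $\beta(H_T)=o(H_T\delta_T^n)$.
\end{enumerate}
Then the output of the algorithm converges in probability to $\Gt$ as $T\to\infty$.
\end{theorem}

Theorem~\ref{thm:order} gives conditions for Assumption 1. Assumption 2 is a compactness condition. Sequences satisfying Assumption 3 always exist. If $\int u^\gamma|\phi^{ij}(u)|\,du<\infty$ for some $\gamma>0$ and all $i,j$, one can take $H_T=\log T$ and $\delta_T=1/\log\log T$. Step 1 is designed for generality and we claim no rate for it. Any consistent estimator of the cumulants can replace it.

\section{Examples}\label{sec:examples}

\paragraph{Hawkes processes.}
With nonnegative kernels and exponential thresholds, $N^i$ is a unit Poisson process run at time $U^i_t$, so $N$ is a Hawkes process. Setting $e^{u_i}=1-v_i/\mu^i$ turns \eqref{eq:psi} into
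\[
\psi(\theta)=\sum_i\mu^i(e^{u_i}-1),\qquad u_j=\theta_j+\sum_ig^{ij}(e^{u_i}-1).
\]
Here $e^{u_j}$ is the moment generating function of the counts in a cluster started by node $j$. The derivatives of $\psi$ are therefore the integrated cumulants of \citet{jovanovic}. By Theorem~\ref{thm:id}, they determine $\mu$ and $\bG$ among all networks whose thresholds can be arbitrarily small.

\paragraph{Regular and bursty nodes.}
Gamma laws, including the exponential law, satisfy $2\kappa_2\kappa_4=3\kappa_3^2$. An inverse Gaussian law of mean one has $\kappa_3=3\kappa_2^2$ and $\kappa_4=15\kappa_2^3$, so $2\kappa_2\kappa_4>3\kappa_3^2$. Order $4d$ is thus sufficient for every network built from such nodes.

\paragraph{An ambiguous pair.}
Take $\mu=(1/3,1/2)$, $g^{21}=-1/2$ and no other kernel. Let $\eta^1$ and $\eta^2$ be geometric on $\{1,2,\dots\}$, with means $3$ and $2$. Then \eqref{eq:psi} reads $e^{\theta_2}=2e^{-v_2}-1$ and $e^{\theta_1}=e^{-v_2}(3e^{-v_1}-2)$, so that
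\[
\psi(\theta)=\log\frac{1+e^{\theta_1}+e^{\theta_2}}3 .
\]
This function is symmetric. The integrated cumulants cannot tell whether node 1 inhibits node 2 or node 2 inhibits node 1.

\paragraph{Discarding negative input.}
In our model, a negative input must be made up before the next event. One could instead use the intensity $\max(\lambda^i_t,0)$, as in \citet{bremaud}, but then Theorem~\ref{thm:cgf} has no analogue. An isolated node with kernel $-\mathbf 1_{[0,h]}/(2h)$, where $h\le1/(2\mu)$, would have rate $1/(h+1/\mu)$. This rate depends on $h$, although the integral of the kernel does not.

\section{Technical details}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:cgf}}\label{sec:cgf}

We use Wald's exponential change of measure. The main task is to control the boundary terms in the presence of inhibition and long memory.

We regard $\xi^i_0$ as drawn at time $0$, and $\xi^i_n$ as drawn at the $n$-th event of node $i$. List the draws chronologically, breaking ties by node index. The time and node of each draw are then functions of the earlier draws. Let $X^i_t$ be the sum of the thresholds of node $i$ drawn in $[0,t]$, with $X^i_{0-}=0$. Since $U^i$ is continuous,
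\begin{equation}\label{eq:rule}
X^i_t>U^i_t\ \text{ for all }t,\qquad X^i_{\tau-}=U^i_\tau\ \text{ at each draw time $\tau$ of node $i$}.
\end{equation}

Choose $\varepsilon>0$ so small that $\pi=2\varepsilon(\bI-\Ga)^{-1}\mathbf 1$ satisfies $\pi\le\Lambda$. Note that $\Ga\pi=\pi-2\varepsilon\mathbf 1$. Choose $b>0$ such that $b(2+4\Lambda^i)\le\varepsilon$ for all $i$, and such that $1-2b$ exceeds the spectral radius of $\Ga$. By (A3), there is $a>0$ with $\E e^{2a\xi^i}<\infty$ and $\E e^{\pm a(\xi^i-1)}<e^{ab}$ for all $i$. Call a law for the sequence of draws \emph{admissible} if each draw $\xi$ is positive and satisfies
\[
\E\big[e^{\pm a(\xi-1)}\,\big|\,\text{earlier draws}\big]\le e^{ab}.
\]
For $J=(t,t+H]$, write $N(J)=N_{t+H}-N_t$ and
\[
B_J=X_{t+H}-X_t-\mu H-\bG N(J).
\]

\begin{lemma}\label{lem:boundary}
Under an admissible law there is no explosion. There is $c>0$ such that, uniformly over $t$, $H$ and admissible laws,
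\[
\log\E e^{c|N(J)|}=O(1+H),\qquad\log\E e^{c|B_J|}=O(\beta(H)).
\]
\end{lemma}

\begin{proof}
Below, $O(1)$ denotes a deterministic constant depending only on the network. Call a family of nonnegative variables \emph{light} if, for some $c>0$, the expectations $\E e^{cY}$ are bounded over the family and over admissible laws. By Jensen's inequality, this property is preserved by finite sums and by integration against a fixed finite measure.

\emph{Noise and non-explosion.}
For an integer $k\ge0$, let $\xi_{(1)},\xi_{(2)},\dots$ be the draws of node $i$ from time $k$ on, and set
\[
\Xi^i_k=\sup_{n\ge0}\Big(\Big|\sum_{l\le n}(\xi_{(l)}-1)\Big|-bn\Big).
\]
The maximal inequality for nonnegative supermartingales gives $\Pb(\Xi^i_k>x)\le2e^{-ax}$. By a union bound, the variables $Z^i_t=\max_{k\le t}(\Xi^i_k-b(t-k))^+$ are light.

Before any explosion, \eqref{eq:rule} applied at the last draw of node $i$ gives
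\[
(1-b)N^i_t-\Xi^i_0\le\mu^it+(\Ga N_t)_i .
\]
The matrix $(1-b)\bI-\Ga$ has a nonnegative inverse. So $N$ stays bounded on bounded intervals, and there is no explosion.

\emph{Maximal functions.}
Set $\bar N_t=N_t-\Lambda t$ and $\bar U_t=U_t-\Lambda t$, and define
\[
Y^i_t=\sup_{0\le s\le u\le t}\big(|\bar N^i_u-\bar N^i_s|-\pi_i(t-s)\big).
\]
We set $N$, $\bar N$ and $Y$ to zero at negative times. Since $\pi\le\Lambda$,
\begin{equation}\label{eq:count}
N^i_t-N^i_{t-h}\le Y^i_t+2\Lambda^ih\qquad(h\ge0).
\end{equation}
We have $\bar U=\phi*\bar N+r$, where $r$ is deterministic and its derivative $-\int_t^\infty\phi(u)\Lambda\,du$ is bounded and tends to zero. Thus $|r^i_u-r^i_s|\le O(1)+\varepsilon(u-s)$. Using $\Ga\pi=\pi-2\varepsilon\mathbf 1$, we get for $0\le s\le u\le t$
\begin{equation}\label{eq:U}
|\bar U^i_u-\bar U^i_s|\le D^i_t+(\pi_i-\varepsilon)(t-s),\qquad D^i_t=O(1)+\sum_j(|\phi^{ij}|*Y^j)_t .
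\end{equation}

For an interval $A\subset[s,t]$, let $S^i(A)$ be the sum of $\xi-1$ over the draws of node $i$ in $A$. Put $k=\lfloor s\rfloor$. Then $S^i(A)$ is a difference of two of the partial sums defining $\Xi^i_k$, each with at most $1+N^i_t-N^i_k$ terms. By \eqref{eq:count} and the choice of $b$,
\begin{equation}\label{eq:S}
|S^i(A)|\le E^i_t+\varepsilon(t-s),\qquad E^i_t=O(1)+2Z^i_t+2bY^i_t .
\end{equation}

\emph{A renewal inequality.}
Fix a node, drop its index, and let $0\le s\le u\le t$. If $(s,u]$ contains an event, let $\tau$ be the last one. By \eqref{eq:rule},
\[
N_u-N_s-1+S((s,\tau))=X_{\tau-}-X_s\le U_\tau-U_s .
\]
With \eqref{eq:U} and \eqref{eq:S}, this gives $\bar N_u-\bar N_s\le1+D_t+E_t+\pi(t-s)$. The same bound is trivial if there is no event.

Next let $\sigma$ be the last draw time in $[0,s]$. By \eqref{eq:rule},
\[
N_u-N_s+1+S([\sigma,u])=X_u-X_{\sigma-}\ge U_u-U_\sigma .
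\]
Therefore
\[
\bar N_u-\bar N_s\ge-1-D_t-E_t-\pi(t-\sigma)+\Lambda(s-\sigma)\ge-1-D_t-E_t-\pi(t-s).
\]
We have shown that $Y_t\le1+D_t+E_t$. In vector form,
\[
(1-2b)Y\le O(1)+2Z+|\phi|*Y .
\]
The paths of $Y$ are locally bounded, and the matrix measure $\sum_{n\ge0}(1-2b)^{-n-1}|\phi|^{*n}$ is finite. Iterating the inequality bounds $Y$ by the convolution of this measure with $O(1)+2Z$. Hence $Y$, $D$ and $E$ are light.

\emph{Conclusion.}
Let $Q=X-U$. For a fixed node, with $\sigma$ its last draw time in $[0,t]$,
\[
0<Q_t=1+S([\sigma,t])-(\bar U_t-\bar U_\sigma)-\Lambda(t-\sigma)\le1+D_t+E_t ,
\]
so $Q$ is light. Finally,
\[
B_J=Q_{t+H}-Q_t+\int_0^\infty\phi(u)\big(N(J-u)-N(J)\big)\,du .
\]
The symmetric difference of $J$ and $J-u$ consists of two intervals of length $\min(u,H)$. By \eqref{eq:count}, $|B_J|$ is at most $O(\beta(H))$ plus a light variable. The bound on $N(J)$ also follows from \eqref{eq:count}.
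\end{proof}

We now prove the theorem. Let $v$ be related to $\theta$ by \eqref{eq:psi}. Let $\Pb_{v,J}$ be the law under which each threshold of node $i$ drawn during $J$ is tilted by the density $e^{v_i\eta-k_i(v_i)}$, where $\eta=(\xi-g^{ii})/\mu^i$. For small $v$ this law is admissible, by continuity. The number of draws up to time $t+H$ is a stopping time, finite under both laws. So the likelihood ratio $M_J(v)$ of the history up to time $t+H$ is the product of these densities. The two laws agree up to time $t$, so $M_J(v)$ has conditional mean one given the history at $t$.

The values of $\eta$ drawn at node $i$ during $J$ add up to $H+(\bP N(J))_i+B^i_J/\mu^i$. By \eqref{eq:psi},
\begin{equation}\label{eq:wald}
e^{\theta\cdot N(J)-H\psi(\theta)}=M_J(v)\,e^{-\Delta_J},\qquad\Delta_J=\sum_iv_iB^i_J/\mu^i .
\end{equation}
The expectation of the left side is thus $\E_{v,J}e^{-\Delta_J}$. For small $v$, Lemma~\ref{lem:boundary} and Jensen's inequality show that $\E_{v,J}|\Delta_J|$ and $|\log\E_{v,J}e^{-\Delta_J}|$ are $O(\beta(H))$. \qed

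\subsection{Proof of Equations \eqref{eq:C}--\eqref{eq:fit}}\label{sec:formulas}

Put $x=\nabla\psi(\theta)$. Differentiating \eqref{eq:psi} in $v_i$ gives
\[
x_ik_i'(v_i)=1+(\bP x)_i .
\]
At $v=0$ this says $(\bI-\bG)x=\mu$, so $\nabla\psi(0)=\Lambda$. Near $0$ it gives
\begin{equation}\label{eq:v}
v_i=f_i'\Big(\frac{1+(\bP x)_i}{x_i}\Big).
\end{equation}
Hence $\theta$, $v$ and $x$ are related by local analytic diffeomorphisms. Moreover
\[
\cI(x)=\theta\cdot x-\psi(\theta)=\sum_i\big(v_i(1+(\bP x)_i)-x_ik_i(v_i)\big),
\]
which is \eqref{eq:I}.

For $x=\Lambda+z$, the argument of $f_i$ equals $m_i-((\bI-\bG)z)_i/(\mu^ix_i)$, and
\[
f_i(m_i+s/\mu^i)=\frac{s^2}{2\kappa_2^i}-\frac{\kappa_3^is^3}{6(\kappa_2^i)^3}+\cdots .
\]
Inserting this series in \eqref{eq:I} gives \eqref{eq:fit} for $\bW_0$, to every order, with
\begin{equation}\label{eq:c3}
c_{i3}=\frac{\kappa_3^i}{6(\kappa_2^i)^{3/2}(\Lambda^i)^{1/2}} .
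\end{equation}
The quadratic part of $\cI$ gives $\bC^{-1}=\bW_0^\top\bW_0$, which is \eqref{eq:C}. Since $(\bW_0\Lambda)_i=\mu^i/\sqrt{\kappa_2^i\Lambda^i}>0$, the matrix $\bW_0$ is a frame. The cubic part of $\cI$ is
\begin{equation}\label{eq:I3}
\cI_3=\sum_i\big(c_{i3}w_i^3-\tfrac12a_iw_i^2\big),\qquad a_i(z)=z_i/\Lambda^i .
\end{equation}
By Legendre duality, the cubic part of $\psi$ is $-\cI_3(\bC\theta)$. As $w_i(\bC\theta)=\sqrt{\kappa_2^i\Lambda^i}\,(\bR^\top\theta)_i$, this gives \eqref{eq:K}. \qed

\subsection{A rigidity property}

By \eqref{eq:psi}, the graph of $\psi$ is a sum of $d$ curves, one for each $v_i$. Two networks with the same cumulants write it as such a sum in two ways. Hypersurfaces with this property were studied by Lie and Wirtinger, see \citet{little}, and their theory suggested the next result. Our proof is direct and needs no general position assumption.

To row $i$ of $\bP$ we attach the line
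\[
L_i=\{\zeta\in\R^d:\ \zeta_j=p^{ij}\text{ for all }j\ne i\},
\]
which is parallel to the $i$-th axis. Let $\ell(\zeta)=1+\Lambda\cdot\zeta$. On $L_i$ we have $\ell(\zeta)=\Lambda^i(m_i+\zeta_i)$.

\begin{proposition}\label{prop:rigid}
Let $\Lambda\in(0,\infty)^d$ and let $\bP$ be a real matrix with zero diagonal. Let $f_i$ be analytic near $m_i=(1+(\bP\Lambda)_i)/\Lambda^i$, with $f_i''(m_i)>0$. Let $(\bP^*,f^*)$ be a second such system, with the same $\Lambda$. Suppose that the two sums \eqref{eq:I} have the same Taylor polynomial of degree $n\ge4d$ at $\Lambda$. Let $\mathcal D=\{i:L_i\ne L_i^*\}$.

Then, for $i\in\mathcal D$, there are signed measures $\rho_i$ on $L_i$ and $\rho_i^*$ on $L_i^*$, each made of exactly two atoms of opposite masses outside $\{\ell=0\}$, such that:
\begin{enumerate}
\item[(a)] $\sum_{i\in\mathcal D}\rho_i=\sum_{i\in\mathcal D}\rho_i^*$;
\item[(b)] $\rho_i$ and $\rho_i^*$ have the same image under $\zeta\mapsto\zeta_i$;
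\item[(c)] $\displaystyle f_i''(m)=\int\frac{\rho_i(d\zeta)}{m+\zeta_i}+O(|m-m_i|^{n-2})$, and likewise for the starred system.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: a functional on each line.}
Set
\[
F_i(t,x)=x_if_i\big((t+(\bP x)_i)/x_i\big),
\]
and define $F_i^*$ in the same way. These functions are homogeneous of degree one. Hence all derivatives of order $n$ of $\sum_i(F_i-F_i^*)$ vanish at $(1,\Lambda)$. Define a linear functional on polynomials of degree at most $n$ by
\[
\nu_i(\zeta^\alpha)=\partial_t^{\,n-|\alpha|}\partial_x^\alpha F_i(1,\Lambda).
\]
Since $\partial_{x_j}F_i=p^{ij}\partial_tF_i$ for $j\ne i$, the value of $\nu_i$ on a polynomial depends only on its restriction to $L_i$.

The function $\partial_t^sF_i$ is homogeneous of degree $1-s$, and $\partial_t+\Lambda\cdot\partial_x$ differentiates along the ray through $(1,\Lambda)$. Therefore
\begin{equation}\label{eq:euler}
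\nu_i(\ell^{n-1})=0,\qquad
\nu_i(\ell^{n-s})=(-1)^{n-s}\frac{(n-2)!}{(s-2)!}\,(\Lambda^i)^{1-s}f_i^{(s)}(m_i)\quad(2\le s\le n).
\end{equation}
Let $\mathcal L$ be the set of distinct lines among the $L_i$ and $L_i^*$. It has one or two lines in each direction. For $i\in\mathcal D$, put $\nu_{L_i}=\nu_i$ and $\nu_{L_i^*}=-\nu_i^*$. For $i\notin\mathcal D$, put $\nu_{L_i}=\nu_i-\nu_i^*$. Then $\sum_{L\in\mathcal L}\nu_L=0$.

\emph{Step 2: each functional is a finite sum of atoms.}
Let $L$ have direction $i$. If it is the only such line, put $\chi_L=1$. Otherwise it differs from its parallel line in some coordinate $j\ne i$. In that case let $\chi_L$ be the affine function of $\zeta_j$ that equals $1$ on $L$ and $0$ on the parallel line.

On a line $L'$ of another direction, $\zeta_i$ takes a constant value $\zeta_i(L')$. These values form a set $\Sigma_i$ of at most $2d-2$ numbers. Apply $\sum\nu_L=0$ to $h(\zeta_i)\chi_L(\zeta)$, where $h$ is a polynomial of degree at most $n-1$. This gives
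\[
\nu_L\big(h(\zeta_i)\big)=-\sum_{L'\text{ not of direction }i}h(\zeta_i(L'))\,\nu_{L'}(\chi_L).
\]
So, on polynomials of degree at most $n-1$, the functional $\nu_L$ is integration against a signed measure $\omega_L$ carried by $\{\zeta\in L:\zeta_i\in\Sigma_i\}$.

\emph{Step 3: the atoms cancel.}
Fix $\zeta^0\in\R^d$. For each $i$, choose a polynomial $h_i$ of degree at most $2d-2$ that equals $1$ at $\zeta^0_i$ and vanishes on $\Sigma_i\setminus\{\zeta_i^0\}$. For each $L\in\mathcal L$ not containing $\zeta^0$, choose an affine function that vanishes on $L$ and equals $1$ at $\zeta^0$. Multiply the product of these affine functions by
\[
1+\sum_i\big(h_i(\zeta_i)-1\big).
\]
On a line of direction $i$ through $\zeta^0$, this last factor equals $h_i(\zeta_i)$. The full product thus equals $1$ at $\zeta^0$ and vanishes at every other atom of every $\omega_L$. Its degree is at most $4d-2\le n-1$, so $\sum_L\omega_L(\{\zeta^0\})=0$. Hence $\sum_L\omega_L=0$ as a measure.

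\emph{Step 4: only two atoms remain.}
Set
\[
\rho_L=\frac{(-1)^n}{(n-2)!}\,\ell^{n-1}\omega_L .
\]
These measures add up to zero and have no atom on $\{\ell=0\}$. By \eqref{eq:euler}, each has total mass zero. So $\rho_L$ annihilates every function that is constant on $L$.

Integrate an arbitrary function $h(\zeta_i)$ against $\sum_L\rho_L=0$. Only the lines of direction $i$ contribute. For $i\notin\mathcal D$ we get $\rho_{L_i}=0$. For $i\in\mathcal D$, set $\rho_i=\rho_{L_i}$ and $\rho_i^*=-\rho_{L_i^*}$. Then (a) and (b) follow.

Now let $i\in\mathcal D$, let $L$ be $L_i$ or $L_i^*$, and integrate $h(\zeta_i)\chi_L(\zeta)$. This function involves only $\zeta_i$ and $\zeta_j$, and it vanishes on the line parallel to $L$. Only $L$ and the at most two lines of direction $j$ contribute. So $\int h(\zeta_i)\,d\rho_L$ is a fixed linear combination of at most two values of $h$, and $\rho_L$ has at most two atoms.

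For $2\le s\le n-1$, the polynomial $\ell^{n-s}$ vanishes on $\{\ell=0\}$. Hence \eqref{eq:euler} becomes
\[
f_i^{(s)}(m_i)=(-1)^s(s-2)!\int(m_i+\zeta_i)^{1-s}\rho_i(d\zeta),
\]
which is (c). Since $f_i''(m_i)\ne0$, the measure $\rho_i$ is not zero. It therefore has exactly two atoms, of opposite masses. The same argument applies to $\rho_i^*$.
\end{proof}

For a network, $V_i=1/f_i''$ is the \emph{variance function} of $\eta^i$, defined by $V_i(k_i'(v))=k_i''(v)$. Part (c) has the following consequence for $i\in\mathcal D$:
\begin{equation}\label{eq:quad}
\begin{gathered}
V_i(m)=q_i(m)+O(|m-m_i|^{n-2}),\\
\text{where $q_i$ is a quadratic polynomial with two distinct real roots.}
\end{gathered}
\end{equation}
The roots are the values of $-\zeta_i$ at the atoms of $\rho_i$. Since $q_i$ is the Taylor polynomial of degree two of $V_i$, it does not depend on $n$. If \eqref{eq:quad} holds for all $n$, then $V_i=q_i$ by analyticity.

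We shall then use the following part of the classification of \citet{morris}. \emph{A law whose variance function is quadratic with two distinct real roots is an affine image of a binomial law if the leading coefficient is negative, and of a negative binomial law if it is positive.}

\subsection{Proof of Theorem~\ref{thm:id}}

\paragraph{Part (i).}
The two networks have the same $\Lambda$ and $\cI$, so Proposition~\ref{prop:rigid} applies for every $n\ge4d$. For $i\in\mathcal D$, the functions $V_i$ and $V_i^*$ are therefore quadratic with distinct real roots. By (b) and (c) they are the same polynomial. Fix $n=4d$, so that
\[
\frac1{V_i(m)}=\int\frac{\rho_i(d\zeta)}{m+\zeta_i}=\int\frac{\rho^*_i(d\zeta)}{m+\zeta_i}.
\]
Let $\mathcal B$ be the set of $i\in\mathcal D$ for which the leading coefficient of $V_i$ is negative. We show that $\mathcal B$ is empty.

An atom of $\rho_i$ lies in $\{\ell<0\}$ exactly when the corresponding root exceeds the mean of $\eta^i$, and likewise for the starred network. There are two cases.
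\begin{itemize}
\item If $i\in\mathcal D\setminus\mathcal B$, then $\eta^i$ and $\eta^{*i}$ are affine images of negative binomial variables. The slopes are positive, because both variables are bounded below. Both roots then lie below the mean, so neither measure charges $\{\ell<0\}$.
\item If $i\in\mathcal B$, the roots $r_i^-<r_i^+$ are the endpoints of the support of both laws, and $1/V_i(m)$ is a positive multiple of $1/(m-r_i^-)-1/(m-r_i^+)$. So each of $\rho_i$ and $\rho_i^*$ has exactly one atom in $\{\ell<0\}$. This atom has negative mass and $i$-th coordinate $-r_i^+$.
\end{itemize}
Let $i\in\mathcal B$. All masses in $\{\ell<0\}$ are negative, so by (a) the atom of $\rho_i^*$ in that half-space is also an atom of $\rho_k$ for some $k\in\mathcal B$. We have $k\ne i$, because $L_i$ and $L_i^*$ are disjoint. Reading the $i$-th coordinate gives $p^{ki}=-r_i^+$, whence $|p^{ki}|>m_i$.

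If $\mathcal B$ is not empty, iterating $i\mapsto k$ produces a cycle along which $\prod|p^{ki}|>\prod m_i$. By \eqref{eq:mean}, this means $\prod|g^{ki}|>\prod(1-g^{ii})$. But the positive vector $\pi$ of Section~\ref{sec:cgf} satisfies $\Ga\pi<\pi$, so $|g^{ki}|\pi_i<(1-g^{kk})\pi_k$. Multiplying these inequalities along the cycle gives a contradiction.

Thus $\xi^i$ is exceptional for every $i\in\mathcal D$. If $\xi^i$ is not exceptional, the $i$-th rows of $\bP$ and $\bP^*$ agree, and \eqref{eq:mean} gives (i).

\paragraph{Part (ii).}
Now $\bP=\bP^*$ and $m_i=m_i^*$. The functions $y_i=(1+(\bP x)_i)/x_i=k_i'(v_i)$ are local coordinates. By \eqref{eq:psi} and \eqref{eq:v},
\[
\sum_if_i'(y_i)=-\psi=\sum_i(f_i^*)'(y_i).
\]
Each term vanishes at $y_i=m_i$. Varying one coordinate at a time gives $f_i'=(f_i^*)'$. Hence $k_i=k_i^*$ near zero, and the laws of $\eta^i$ and $\eta^{*i}$ agree.

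\paragraph{Part (iii).}
An exceptional threshold is bounded away from zero, so (ii) applies. The lower endpoint of the support of $\eta^i$ is $-g^{ii}/\mu^i$, and its mean is $(1-g^{ii})/\mu^i$. These two numbers determine $\mu^i$ and $g^{ii}$. Then $\bP$ gives $\bG$, and the law of $\eta^i$ gives that of $\xi^i$.

\paragraph{The converse.}
Let the given law be that of $b\,(h_2+\mathrm{NB}(s_2,q))$. Put $h_1=s_1=1$ and $\alpha_2=1/(1+q)$. Choose $\alpha_0,\alpha_1>0$ with $\alpha_0+\alpha_1+\alpha_2=1$. For each of the two orderings $(i,j)$ of $\{1,2\}$, set
\[
\eta^i=h_i+\mathrm{NB}\Big(s_i,\frac{\alpha_0}{\alpha_i}\Big),\quad
\eta^j=h_j+\mathrm{NB}\Big(s_j,\frac{1-\alpha_j}{\alpha_j}\Big),\quad
p^{ij}=-h_j,\quad p^{ji}=s_i-h_i .
\]
Take $\mu^l=1/\E\eta^l$ and $\xi^l=\mu^l\eta^l$ for $l=1,2$. Use no self-interaction, and kernels of constant sign with the integrals prescribed by $\bP$.

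Write $A_l=e^{(\theta_l-h_l\psi)/s_l}$. Equation \eqref{eq:psi} gives
\[
\alpha_jA_j=1-(1-\alpha_j)e^{v_j},\qquad\alpha_iA_i=(1-\alpha_j)e^{v_j}-\alpha_0e^{-\psi}.
\]
For both orderings we obtain
\[
\alpha_1A_1+\alpha_2A_2+\alpha_0e^{-\psi}=1 .
\]
The left side is strictly decreasing in $\psi$ and strictly increasing in each $\theta_l$. This equation therefore determines $\psi$, and shows that $\nabla\psi(0)$ has positive entries.

Assumption (A1) reads $|p^{12}p^{21}|<\E\eta^1\,\E\eta^2$. For $(i,j)=(1,2)$ it holds because $p^{21}=0$, and $\xi^2$ has the given law. For $(i,j)=(2,1)$ we have $p^{21}=-1$, $p^{12}=s_2-h_2$, $\E\eta^1=1/\alpha_1$ and $\E\eta^2\ge h_2$, so it holds when $\alpha_1$ is small. In both cases (A2) follows from $\Lambda=\nabla\psi(0)$. \qed

\subsection{Proof of Theorem~\ref{thm:order}}

\paragraph{Part (i).}
Let $w_i$ be the rows of $\bW_0$. The forms $w_i$ and $a_i$ do not depend on the $\kappa_3^i$. By \eqref{eq:c3}, we may use $c=(c_{i3})_i$ as the parameter. Every frame has rows $u=\bO w$ for some orthogonal $\bO$. By \eqref{eq:I3}, it fits to order three exactly when, for some $c^*\in\R^d$,
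\begin{equation}\label{eq:cubic}
\sum_i\big(c_iw_i^3-\tfrac12a_iw_i^2\big)=\sum_k\big(c^*_ku_k^3-\tfrac12a_ku_k^2\big).
\end{equation}
Let $\mathcal E$ be the set of $c$ for which \eqref{eq:cubic} has a solution in which $\bO$ is not a signed permutation matrix. This set is semialgebraic. Suppose that it has positive measure, so that it has an interior point. By definable choice and $C^1$ cell decomposition \citep[Chapters 6 and 7]{dries}, such a solution $(\bO,c^*)$ can be chosen as a $C^1$ function of $c$ on some open set.

Fix a point of this set and differentiate \eqref{eq:cubic} in $c_j$. We have $\partial_ju=\Omega^ju$ with $\Omega^j$ skew-symmetric. With $b_k=3c_k^*u_k-a_k$, we get
\[
w_j^3=\sum_k(\partial_jc_k^*)\,u_k^3+\sum_{k<l}\Omega^j_{kl}\,u_ku_l\,(b_k-b_l).
\]
Fix $k<l$, and let $(\gamma,\gamma')$ be the coefficients of $u_k$ and $u_l$ in $b_k-b_l$. They do not depend on $j$. Since $w_j=\sum_kO_{kj}u_k$, comparing the coefficients of $u_k^2u_l$ and $u_ku_l^2$ gives
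\[
3\,O_{kj}O_{lj}\,(O_{kj},O_{lj})=\Omega^j_{kl}\,(\gamma,\gamma').
\]
So every nonzero product $O_{kj}O_{lj}$ has the sign of $\gamma\gamma'$. These products add up to zero over $j$, because the rows of $\bO$ are orthogonal. Hence they all vanish. This holds for all $k<l$, so $\bO$ is a signed permutation matrix, a contradiction. Thus $\mathcal E$ is null.

For $c\notin\mathcal E$, a frame that fits has $u_{\sigma(i)}=\pm w_i$ for some permutation $\sigma$. By \eqref{eq:cubic}, the cubic $\sum_iw_i^2(a_i-a_{\sigma(i)})$ is a combination of the $w_i^3$. Its coefficients of $w_i^2w_j$, $j\ne i$, vanish, so $a_i-a_{\sigma(i)}$ is a multiple of $w_i$. The first form vanishes at $\Lambda$ and the second does not. Hence $a_i=a_{\sigma(i)}$, that is, $\sigma(i)=i$. The signs are fixed by $u_i(\Lambda)>0$.

\paragraph{Part (ii).}
Let $\bW$ be a frame that fits to order $n\ge4d$, with rows $w_i$. Put $p^{*ij}=-W^{ij}/w_i(\Lambda)$ for $j\ne i$, and $m_i^*=(1+(\bP^*\Lambda)_i)/\Lambda^i$. Then
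\[
\frac{w_i(x-\Lambda)}{x_i}=w_i(\Lambda)\Big(m_i^*-\frac{1+(\bP^*x)_i}{x_i}\Big).
\]
So the sum in \eqref{eq:fit} has the form \eqref{eq:I}, with polynomials $f_i^*$ such that $(f_i^*)''(m_i^*)>0$, and Proposition~\ref{prop:rigid} applies.

If $\mathcal D$ is empty, the rows of $\bW$ are positive multiples of those of $\bW_0$. Since $\bW\bC\bW^\top=\bW_0\bC\bW_0^\top=\bI$, the two frames are equal. If $i\in\mathcal D$, then \eqref{eq:quad} shows that $(V_i')^2-2V_iV_i''>0$ at $m_i$. Differentiating $V_i(k_i')=k_i''$ twice gives
\[
\big((V_i')^2-2V_iV_i''\big)(m_i)=\frac{3(\kappa_3^i)^2-2\kappa_2^i\kappa_4^i}{(\mu^i\kappa_2^i)^2}.
\]
The hypothesis of (ii) therefore forces $\mathcal D$ to be empty.

\paragraph{Part (iii).}
The part of degree $r$ of the right side of \eqref{eq:fit} is $\sum_ic_{ir}w_i^r$ plus terms involving only the $c_{ir'}$ with $r'<r$. Evaluate it at the columns of $\bC^{1/2}\bO^\top$, which form the basis dual to the $w_i$. By induction, the only possible value of $c_{ir}$ is a polynomial in $\bO$. So the orthogonal matrices for which \eqref{eq:fit} can be solved to order $n$ form an algebraic set. These sets decrease with $n$, and by Hilbert's basis theorem they are constant from some $n_0$ on.

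A frame that fits to order $n_0$ thus fits to every order. If it is not $\bW_0$, the argument of (ii) provides an index $i$ for which \eqref{eq:quad} holds for all $n$. By Morris's theorem, $\xi^i$ is then an affine image of a binomial or negative binomial variable. \qed

\subsection{Proof of Theorem~\ref{thm:cons}}

\paragraph{The cumulants.}
Let $\theta=\delta_T\alpha$ for a fixed multi-index $\alpha$, so that $v=O(\delta_T)$. Write $M_k$ and $\Delta_k$ for the quantities in \eqref{eq:wald} on the window $J_k=(kH,(k+1)H]$. We have
\[
M_k(v)^2=M_k(2v)\exp\Big(\sum_iN^i(J_k)\big(k_i(2v_i)-2k_i(v_i)\big)\Big).
\]
Apply Lemma~\ref{lem:boundary} under $\Pb_{2v,J_k}$, together with Jensen's inequality. This gives
\[
\log\E M_k^2=O(\delta_T^2(1+H_T))=o(\log T).
\]
The variables $M_k-1$ are martingale differences. So the average $\overline M$ of the $M_k$ over the $K_T$ windows tends to $1$ in $L^2$.

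By \eqref{eq:wald},
\[
H\big(\widehat\psi(\theta)-\psi(\theta)\big)=\log\Big(\frac1{K_T}\sum_kM_ke^{-\Delta_k}\Big).
\]
By Theorem~\ref{thm:cgf} and Markov's inequality, this is at most $O_\Pb(\beta(H))$. By Jensen's inequality with weights $M_k$, it is at least
\[
\log\overline M-\frac1{K_T\overline M}\sum_kM_k|\Delta_k| .
\]
Since $\E M_k|\Delta_k|=\E_{v,J_k}|\Delta_k|=O(\beta(H))$, we conclude that $\widehat\psi(\theta)-\psi(\theta)=O_\Pb(\beta(H)/H)$.

A difference quotient of order at most $n$ uses finitely many such points and multiplies the error by $O(\delta_T^{-n})$. The difference quotients of $\psi$ converge to its derivatives. By Assumption 3, the estimated cumulants are consistent.

\paragraph{The frame.}
The coefficients $c_{ir}$ enter the Taylor polynomial in \eqref{eq:fit} linearly. They do so injectively, by the triangular structure used in the proof of Theorem~\ref{thm:order}(iii). After minimization over them, the loss is therefore continuous in $\bO$ and in the cumulants, near their true values.

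Take any sequence of cumulants converging to the true ones. By Assumption 2, the matrix $\bO_0=\bW_0\bC^{1/2}$ is eventually feasible, and its loss tends to zero. Every limit point of minimizers then defines a frame that fits to order $n$. By Assumption 1 this frame is $\bW_0$. The orthogonal group is compact, so the minimizing frames converge to $\bW_0$. Since $W_0^{ii}\ne0$, the outputs converge to $\Gt$. With the consistency of the cumulants, this proves the theorem. \qed

\section{Conclusion}\label{sec:conclusion}

Integrated cumulants uncover causality without Poisson noise and without nonnegative kernels. In a fully observed network satisfying (A1)--(A3), they determine the normalized signed inputs of every node whose threshold is not a shifted and scaled negative binomial variable, and each of these laws does produce an ambiguity. For almost every value of the third cumulants of the thresholds, the first three orders are enough.

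Two questions remain open. The first is whether the order $4d$ can be replaced by a constant. The second is statistical. We have proved consistency only, for an estimator that uses short windows. Rates of convergence, and the validity of ordinary empirical cumulants for general thresholds, seem to require mixing estimates that we have not established.

\end{document}
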